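# Convex optimization with fixed point constraints under an unknown metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for minimizing a convex function over the fixed point set of a nonexpansive mapping take their steps in the inner product under which the mapping is nonexpansive. This paper shows that this inner product need not be known, and need not exist. Let a mapping on $\mathbb R^N$ be nonexpansive under an unknown norm that is uniformly convex and uniformly smooth of power type. We give a deterministic reduction, polynomial in $N$ and $\log(1/\epsilon)$, from convex optimization over its fixed point set to the computation of fixed points of contractions. No interior point, error bound, or differentiability is assumed. When the norm comes from an unknown positive-definite matrix, we obtain a polynomial-time algorithm that only evaluates the mapping. We also obtain a stochastic approximation method that allows freely chosen preconditioners and attains the optimal sample rate. In contrast, exponentially many evaluations are necessary if the mapping is only quasinonexpansive, even when the unknown matrix is diagonal with condition number 3.

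**MSC:** 47H09; 65K05; 90C15; 90C25; 90C60

**Keywords:** Convex stochastic optimization; Ellipsoid method; Fixed point; Nonexpansive mapping; Oracle complexity; Unknown metric

## 1 Introduction

Many constraint sets that are hard to project onto are fixed point sets of mappings that are easy to evaluate. The hybrid steepest descent method [1, 2] and its stochastic versions [3, 4] exploit this by alternating a subgradient step with an application of such a mapping $Q$.

These methods need both steps to use the same metric. The requirement is especially visible in Iiduka's adaptive method [4, Algorithm 1], which builds diagonal matrices $\mathsf H_n$ from the observed subgradients. At every iteration, it must be supplied with a new mapping that is quasinonexpansive under the $\mathsf H_n$-norm [4, (A1)]. Such mappings can be constructed from an explicit description of the constraints, or from one mapping whose metric is known.

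Often, however, one knows only that a suitable metric exists. A game may be monotone after the players' costs are multiplied by some weights [5]. An optimal stopping operator is nonexpansive under a norm weighted by a stationary distribution [6]. A black-box splitting solver is nonexpansive under a norm that depends on its internal data.

This is no obstacle to finding *some* fixed point, because the Krasnosel'skiĭ–Mann and Halpern iterations never refer to the norm. High-accuracy methods are also available. The ellipsoid method handles the Euclidean norm [7], and polynomially many queries suffice for $\ell_p$-contractions [8]. Daskalakis, Farina, and Zhang [9] give a polynomial-time algorithm for even $p$ and extend it to certain unknown norms. These results do not select the *best* fixed point. To our knowledge, no polynomial bound for that problem is known even when the metric is an unknown diagonal matrix.

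This paper makes three contributions. First, we prove that selecting the best fixed point reduces in polynomial time to finding fixed points of contractions (Theorem 5.1). The reduction is deterministic, works for all norms that are uniformly convex and uniformly smooth of a given power type, and never evaluates the norm. It gives a polynomial-time algorithm for an unknown inner product, and a polynomial number of evaluations of $Q$ for every known norm in this class (Corollary 5.1).

Second, we show that one black-box mapping can replace the family of mappings required in [4]. The resulting stochastic approximation method may use arbitrary positive-definite matrices, and all its iterates are fixed points to high accuracy (Theorem 5.2).

Third, we show what cannot be relaxed (Theorem 5.3). With a known inner product, the ellipsoid method treats nonexpansive and quasinonexpansive mappings alike. With an unknown one, there is an exponential gap between the two classes. Smoothness of the norm is also needed, and deterministic methods cannot have dimension-free rates.

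## 2 Mathematical preliminaries

### 2.1 Definitions and propositions

Let $N\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, and $P_S$ and $\mathrm d(\cdot,S)$ for the Euclidean projection onto and distance to $S$. For $H\succ O$, let $\langle x,y\rangle_H:=\langle x,Hy\rangle$ and $\|x\|_H^2:=\langle x,x\rangle_H$. For an ellipsoid $E$ with center $z$, let $\alpha\cdot E:=z+\alpha(E-z)$. Arithmetic operations, comparisons, and square roots have unit cost.

A mapping $Q$ is *nonexpansive* under a norm $\|\cdot\|_\diamond$ if $\|Q(x)-Q(y)\|_\diamond\le\|x-y\|_\diamond$ for all $x,y$. It is *quasinonexpansive* if this holds whenever $y\in\mathrm{Fix}(Q):=\{y:Q(y)=y\}$.

Let $p\ge2$ be an integer and let $\kappa\ge4$. We call $\|\cdot\|_\diamond$ *$(p,\kappa)$-regular* if

- (R1) $\|x\|\le\|x\|_\diamond\le\kappa\|x\|$ for all $x$;
- (R2) $\|(x+y)/2\|_\diamond\le1-(\|x-y\|_\diamond/\kappa)^p$ whenever $\|x\|_\diamond,\|y\|_\diamond\le1$;
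- (R3) $\|x+y\|_\diamond+\|x-y\|_\diamond\le2+\kappa\|y\|_\diamond^{1+1/p}$ whenever $\|y\|_\diamond\le\|x\|_\diamond=1$.

Conditions (R2) and (R3) are uniform convexity and uniform smoothness of power type. By the parallelogram law, the $H$-norm is $(2,\kappa)$-regular when $I\preceq H\preceq\kappa^2I$. After scaling, every norm $\|Ax\|_r$ with $A$ invertible and $1<r<\infty$ is regular, with $p$ depending only on $r$ [10, Sect. 1.e].

For nonexpansive $Q$ and $\gamma\in(0,1/2]$, let $R_\gamma(x)$ be the fixed point of the contraction $z\mapsto\gamma x+(1-\gamma)Q(z)$. This is Browder's approximant [11].

**Proposition 2.1** *The mapping $R_\gamma$ is nonexpansive, and $z:=R_\gamma(x)$ satisfies*
$$\|z-x\|_\diamond\le\gamma^{-1}\|x-Q(x)\|_\diamond,\qquad\|z-Q(z)\|_\diamond\le2\gamma\|x-z\|_\diamond .$$

*Proof* For $z':=R_\gamma(x')$, we have $\|z-z'\|_\diamond\le\gamma\|x-x'\|_\diamond+(1-\gamma)\|z-z'\|_\diamond$. The two estimates follow from $z-x=(1-\gamma)(Q(z)-x)$ and $(1-\gamma)(z-Q(z))=\gamma(x-z)$. □

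The next proposition is a quantitative form of Bruck's theorem on convex hulls of approximate fixed points [12]. Put $q:=\lceil\log_2(N+1)\rceil$, so that $p^q$ is polynomial in $N$ for fixed $p$.

**Proposition 2.2** *Let $T$ be nonexpansive under a $(p,\kappa)$-regular norm, let $\omega\in(0,1]$, and put $\eta:=(\omega/(200\kappa^6))^{p^q}$. If $\|y-T(y)\|_\diamond\le\eta$ on a set $S\subset3\kappa B$, then $\|y-T(y)\|_\diamond\le\omega$ on $\operatorname{conv}S$.*

*Proof* Suppose that $T$ moves $y_0,y_1\in3\kappa B$ by at most $\eta'\in(0,1]$. Take $y\in[y_0,y_1]$, and put $z:=T(y)$, $m:=(y+z)/2$, and $r:=\|y-y_0\|_\diamond+\eta'\le7\kappa^2$. Both $y$ and $z$ are within $r$ of $y_0$. Since $\|m-y_1\|_\diamond\le\|y-y_1\|_\diamond+\eta'/2$, the triangle inequality gives $\|m-y_0\|_\diamond\ge r-2\eta'$. Hence (R2) yields
$$\|y-z\|_\diamond\le\kappa r(2\eta'/r)^{1/p}\le14\kappa^3(\eta')^{1/p}.$$
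By induction, points obtained from $S$ by $i\le q$ nested two-point convex combinations are moved by at most $(14\kappa^3)^2\eta^{p^{-i}}\le\omega$. By Carathéodory's theorem, $q$ nestings produce all of $\operatorname{conv}S$. □

We use two known facts about the ellipsoid method.

**Proposition 2.3**

(i) ([13, Sect. 3.3]) *Given an ellipsoid $F=z+AB\subset\mathbb R^d$ and $a\ne0$, one can compute in $O(d^2)$ operations an ellipsoid of volume at most $e^{-1/(20d)}\operatorname{vol}F$ that contains $\{y\in F:\langle a,y-z\rangle\le\|A^\top a\|/(2d)\}$.*

(ii) ([14, Sect. 4]) *Let $U\ge2$ and $\zeta\in(0,1)$, let $Z\subset UB\subset\mathbb R^d$ be nonempty, compact, and convex, and let $a\colon Z\to UB$ be any mapping. One can compute points $z_t\in Z$ and convex weights $\lambda_t$ such that*
$$\sum_t\lambda_t\langle a(z_t),z_t-y\rangle\le\zeta\qquad(y\in Z).$$
*The numbers of operations and of evaluations of $a$ and $P_Z$ are polynomial in $d$ and $\log(U/\zeta)$.*

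The accuracy certificates of [14] give (ii) for a ball. The general case follows by the constraint reduction of [15]. For $w\in UB$, put $z:=P_Z(w)$ and $\tilde a(w):=a(z)+U(w-z)/\|w-z\|$, with $0/0:=0$. Then $\langle\tilde a(w),w-y\rangle\ge\langle a(z),z-y\rangle$ for all $y\in Z$.

## 3 Convex stochastic optimization problem under an unknown metric

We study the following problem, scaled so that the explicit constraint lies in $B$.

**Problem 3.1** Assume that

- (A0) $\|\cdot\|_\diamond$ is a $(p,\kappa)$-regular norm, of which only $p$ and $\kappa$ are given;
- (A1) $Q\colon\mathbb R^N\to\mathbb R^N$ is nonexpansive under $\|\cdot\|_\diamond$, the set $C\subset B$ is closed and convex with $P_C$ computable, and $X:=C\cap\mathrm{Fix}(Q)\neq\emptyset$;
- (A2) $f\colon\mathbb R^N\to\mathbb R$ is convex.

Given $\epsilon\in(0,1)$, find an *$\epsilon$-solution*, that is, a point $x\in C$ with
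$$f(x)\le f^\star+\epsilon\quad\text{and}\quad\|x-Q(x)\|\le\epsilon,\qquad\text{where }f^\star:=\min_Xf .$$

The objective gap and the fixed point residual are also the error measures of [4, Theorem 5.1]. We consider the following oracles.

- (C1) There are independent, identically distributed samples $\xi_1,\xi_2,\dots$ and an oracle $\mathsf G$ with $\mathbb E[\mathsf G(x,\xi)]\in\partial f(x)$ and $\mathbb E[\|\mathsf G(x,\xi)\|^2]\le M^2$ for $x\in C$.
- (C2) There is a *contraction solver*: given $x\in6\kappa B$ and $\gamma\in(0,1/2]$, it returns a point within Euclidean distance $\gamma$ of $R_\gamma(x)$.

Our reduction accesses $Q$ only through (C2). Lemma 5.1 implements (C2) from evaluations of $Q$ for unknown inner products and for known regular norms.

A procedure has *polynomial cost* if, for fixed $p$, its numbers of operations and oracle calls, and $\log(1/\gamma)$ in each solver call, are bounded by a polynomial in $N$ and $\log(\kappa/\epsilon)$.

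### 3.1 Related problems and their algorithms

Quasinonexpansivity under the $H$-norm is equivalent to
$$\langle x-Q(x),x-y\rangle_H\ge\tfrac12\|x-Q(x)\|_H^2\qquad(x\in\mathbb R^N,\ y\in\mathrm{Fix}(Q)).\tag{1}$$
If $H$ is known, the vector $H(x-Q(x))$ separates $x$ from $\mathrm{Fix}(Q)$, and the ellipsoid method solves Problem 3.1. The first-order methods in [1–4] and the equilibrium selection methods in [16, 17] likewise work in a known inner product.

A wrong metric leads to a wrong answer. Let $Q$ be the $H$-orthogonal projection onto a subspace $V$. The iteration $x\mapsto Q(x-\lambda\nabla f(x))$ is stationary at $x\in V$ when $H\nabla f(x)\perp V$, whereas optimality means $\nabla f(x)\perp V$. Similarly, the Browder and viscosity schemes in Banach spaces [18, 19] select a point determined by the duality mapping, which need not minimize a prescribed convex function.

One can optimize over a convex body by membership tests alone [13, Theorem 4.3.2], [20]. Two difficulties prevent us from applying these results. First, $\mathrm{Fix}(Q)$ may have no interior, and its affine hull is unknown. Second, a small residual does not imply proximity to $\mathrm{Fix}(Q)$, and the sublevel sets of the residual need not be convex. Thus there is no evident convex body whose membership we can test.

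## 4 Proposed algorithm

We replace $\mathrm{Fix}(Q)$ by a long chain $K_0\subset\dots\subset K_J$ of convex sets of approximate fixed points (Lemma 4.1). Smoothness of the norm lets us find an affine subspace that nearly contains a long stretch of this chain and in which that stretch has interior (Lemmas 4.2 and 4.3). There we have a test that certifies either $x\in K_{j+1}$ or $x\notin K_j$, up to a small error. Consecutive sets may be far apart, but this test still suffices for linear optimization (Lemmas 4.4 and 4.5).

Algorithm 1 then handles a general vector field $g$, such as a subgradient of $f$.

> **Algorithm 1** Optimization over $X$ without the metric
>
> **Require:** $\epsilon\in(0,1)$ and $g\colon C\to B$
>
> 1. Set $L:=12\kappa/\epsilon$. Let $v(\cdot)$ be the procedure of Lemma 4.5 with accuracy $\epsilon/(2L)$.
> 2. Apply Proposition 2.3(ii), with $\zeta:=\epsilon/2$ and $Z:=C\times LB$, to $a(z,u):=(g(z)+u,\ v(u/L)-z)$. This gives points $(z_t,u_t)$ and weights $\lambda_t$.
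> 3. Return $\bar z:=\sum_t\lambda_tz_t$.

Throughout this section, (A0), (A1), and (C2) hold.

**Lemma 4.1** *Let $J\ge1$ and $\omega\in(0,1]$. One solver call gives a point $o$ with $\|o\|\le\kappa+2$ such that the following holds after the change of variables $x\mapsto(x-o)/(2\kappa)$. There are compact convex sets $K_0\subset\dots\subset K_J\subset B$ and mappings $\pi_j\colon2B\to\mathbb R^N$ $(0\le j<J)$, each evaluated by one solver call, such that*

- (P1) *$\{0\}\cup X\subset K_0$, and $\|y-Q(y)\|_\diamond\le\omega$ for $y\in K_J$;*
- (P2) *$P_B(\pi_j(x))\in K_{j+1}$ for $x\in2B$;*
- (P3) *$\|\pi_j(x)-y\|_\diamond\le\|x-y\|_\diamond+\omega$ for $x\in2B$ and $y\in K_j$.*

*Every call has $\log(1/\gamma)=O(Jp^q\log(\kappa/\omega))$.*

*Proof* Let $\eta$ be given by Proposition 2.2 for $\omega/2$, and set
$$\delta_j:=\eta\Big(\frac{\eta}{12\kappa}\Big)^{J-j}\quad(j\le J),\qquad\gamma_j:=\frac{\delta_j}{\eta}=\frac{\delta_{j+1}}{12\kappa}\quad(j<J).$$
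Let $o$ be the solver's answer for $x=0$ and $\gamma=\delta_0/3$. For $y\in X$, we have $\|R_\gamma(0)-y\|_\diamond\le\|y\|_\diamond\le\kappa$. Hence $\|o\|\le\kappa+2$, and Proposition 2.1 gives $\|o-Q(o)\|_\diamond\le4\kappa\gamma+2\kappa\gamma=2\kappa\delta_0$.

In the new variables, $Q$ is still nonexpansive, $X\subset B$, and $\|Q(0)\|_\diamond\le\delta_0$. The solver is available on $2B$, with no loss of accuracy. Define
$$S_j:=\{y\in3\kappa B:\|y-Q(y)\|_\diamond\le\delta_j\},\qquad K_j:=B\cap\operatorname{conv}S_j,$$
and let $\pi_j(x)$ be the solver's answer for $(x,\gamma_j)$. Proposition 2.2 with $T=Q$ gives (P1).

By Proposition 2.1, $R_{\gamma_j}$ moves each point of $S_j$ by at most $\eta$. Proposition 2.2 with $T=R_{\gamma_j}$ shows that it moves each point of $K_j$ by at most $\omega/2$. Since $\kappa\gamma_j\le\omega/2$, (P3) follows.

Finally, $0\in S_j$ gives $\|R_{\gamma_j}(x)\|_\diamond\le2\kappa+1$ for $x\in2B$. Thus $\pi_j(x)\in3\kappa B$, and its residual is at most $10\kappa\gamma_j+2\kappa\gamma_j=\delta_{j+1}$. So both $0$ and $\pi_j(x)$ lie in $S_{j+1}$, which gives (P2). □

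Applying Proposition 2.2 to $R_{\gamma_j}$ makes the ratio $\delta_{j+1}/\delta_j$ constant. Applying it to $Q$ at every level would require exponentially many digits.

The next two lemmas use the variables of Lemma 4.1. Put $b:=4\kappa^2N$. We first show that if $K_j$ protrudes from an affine subspace, then one of $2N$ probes detects this.

**Lemma 4.2** *Let $j<J$, let $V$ be a subspace, and let $b\omega\le\tau\le1$ and $r:=b^{p+1}\tau$. Suppose that $c+(V\cap rB)\subset K_j$ and that $c+y\in K_j$ for some $y\perp V$ with $\|y\|=r$. Then, for every orthonormal basis $(e_l)$ of $\mathbb R^N$, one of the points $x=c\pm\tau e_l$ satisfies $\mathrm d(\pi_j(x)-c,V)\ge\tau/b$.*

*Proof* Translate so that $c=0$. Denote the probes by $x_i$ and put $z_i:=\pi_j(x_i)$. By (P3), $\|z_i\|\le2\kappa\tau$. Write $\bar x:=\tau y/(rN)$ as a convex combination $\sum_i\lambda_ix_i$, and decompose
$$\sum_i\lambda_iz_i=v+e,\qquad v\in V,\quad e\perp V .$$
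If the conclusion fails, then $\|e\|<\tau/b$.

Put $u:=\bar x-v$, so that $\|u\|\ge\tau/N$. The point
$$k:=\frac{r}{4\kappa\tau}\,u=\frac12\cdot\frac{y}{2\kappa N}+\frac12\cdot\frac{-rv}{2\kappa\tau}$$
lies in $K_j$, and $\|x_i\|_\diamond/\|k\|_\diamond\le b\tau/r=b^{-p}$.

Let $\ell$ be a linear functional with $|\ell|\le\|\cdot\|_\diamond$ and $\ell(k)=\|k\|_\diamond$. From (R3) and $\|k+x_i\|_\diamond\ge\|k\|_\diamond+\ell(x_i)$, we obtain
$$\|k-x_i\|_\diamond\le\|k\|_\diamond-\ell(x_i)+\kappa^2\tau/b .$$
On the other hand, (P3) gives $\|k\|_\diamond-\ell(z_i)\le\|k-z_i\|_\diamond\le\|k-x_i\|_\diamond+\omega$. Hence $\ell(x_i-z_i)\le\tau/(2N)$ for every $i$. Averaging yields
$$\frac\tau N\le\|u\|_\diamond=\ell(u)=\sum_i\lambda_i\ell(x_i-z_i)+\ell(e)\le\frac{3\tau}{4N},$$
a contradiction. □

Put $\Gamma:=(4^Nb^{p+3})^N$ and $\Lambda:=(1+4^N\Gamma)^N$. Then $\log\Lambda$ is polynomial in $N$ and $\log\kappa$.

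**Lemma 4.3** *Let $J_1\ge1$ and $\theta\in(0,1)$, and put $\chi:=4^{-N}\theta/\Lambda$ and $\rho:=\chi^N$. Suppose that*
$$\omega\le4^{-N}\theta\rho,\qquad J\ge(J_1+1)\big(1+N\log_2(2/\rho)\big).\tag{2}$$
*With a number of operations and solver calls polynomial in $N$ and $\log(1/\rho)$, one can find an index $j<J-J_1$, a point $c$, a subspace $V$, a number $r\in[\omega/\theta,1]$, and an ellipsoid $E\subset V$ centered at $0$ such that $V\cap rB\subset E\subset B$ and*
$$c+E\subset K_j\subset K_{j+J_1}\subset c+N\Lambda E+(V^\perp\cap\theta rB).\tag{3}$$

*Proof* The procedure runs in rounds. It maintains an index $j$ and a finite set $Y\subset K_j$, starting from $j=0$ and $Y=\{0\}$.

*One round.* Put $V_0:=\{0\}$. For $m=1,\dots,N$, let $y_m\in Y$ be farthest from $V_{m-1}$, at distance $s_m$. Let $e_m$ be the normalized component of $y_m$ orthogonal to $V_{m-1}$; if $s_m=0$, take any unit vector orthogonal to $V_{m-1}$. Put
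$$V_m:=\operatorname{span}\{e_1,\dots,e_m\},\qquad\bar s_m:=\max\{s_m,\rho\},\qquad c:=\frac{y_1+\dots+y_N}{N+1}.$$
Then $1\ge s_1\ge\dots\ge s_N$, and
$$c+\Omega\subset\operatorname{conv}Y,\qquad\text{where }\Omega:=\Big\{\sum_mt_ms_me_m:|t_m|\le4^{-N}\Big\}.\tag{4}$$
Indeed, the $y_m$ with $s_m>0$ have, in the basis $(s_me_m)$, a unit triangular matrix with entries in $[-1,1]$. Back substitution writes each point of $\Omega$ as $\sum_m\mu_my_m$ with $\sum_m|\mu_m|\le2^{-N}\le1/(N+1)$. Since $0\in Y$, (4) follows.

For each $m$ with $\tau_m:=b^2\bar s_m\le1/b$, evaluate $\pi_{j+J_1}$ at the $2N$ points $c\pm\tau_me_l$. If some answer $z$ satisfies $\mathrm d(z-c,V_{m-1})\ge b\bar s_m$, add $P_B(z)$ to $Y$, replace $j$ by $j+J_1+1$, and start a new round. By (P2), we still have $Y\subset K_j$. If there is no such answer for any $m$, stop.

*Number of rounds.* Consider a round that adds a point. By (P3), $\|z\|\le2$. Since $\mathrm d(c,V_{m-1})\le s_m$, the new point is at distance at least $(b-1)\bar s_m/2\ge10N\bar s_m$ from $V_{m-1}$.

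Let $n\perp V_{m-1}$ be the unit vector realizing this distance. The old body $W:=\operatorname{conv}Y+\rho B$ lies in the slab $|\langle n,\cdot\rangle|\le2\bar s_m$. It therefore has a section orthogonal to $n$ of area at least $\operatorname{vol}W/(4\bar s_m)$. The cone over this section with apex $P_B(z)$ has height at least $8N\bar s_m$, so its volume is at least $2\operatorname{vol}W$.

As $\rho B\subset W\subset2B$ throughout, at most $N\log_2(2/\rho)$ points are added. By (2), all indices used are smaller than $J$.

*The last round.* Put $K:=K_{j+J_1}$. We claim that, for every $m$,
$$c+y\in K,\quad y\perp V_{m-1}\quad\Longrightarrow\quad\|y\|\le\Gamma\bar s_m .\tag{5}$$
Suppose first that
$$m=1\quad\text{or}\quad4^{-N}s_{m-1}\ge b^{p+3}\bar s_m.\tag{6}$$
Then $\|y\|<b^{p+3}\bar s_m$. Otherwise, by convexity we may assume that $\|y\|=b^{p+1}\tau_m\le2$. The probes for $m$ were then made, and (4) and Lemma 4.2 show that the procedure would not have stopped.

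For general $m$, let $m'\le m$ be the largest index satisfying (6). Then $y\perp V_{m'-1}$, and $\bar s_{i-1}\le4^Nb^{p+3}\bar s_i$ for $m'<i\le m$. This proves (5).

Put $s_0:=1$. Let $d$ be the smallest index in $\{0,\dots,N-1\}$ with $s_{d+1}<\chi s_d$, or $d:=N$ if there is none. Then $s_d\ge\chi^d\ge\rho$, and $\bar s_{d+1}\le\chi s_d$ if $d<N$. Set $V:=V_d$ and $r:=4^{-N}s_d$, and let $E$ have semiaxes $4^{-N}s_me_m$ $(m\le d)$. Only the last inclusion in (3) remains to be proved.

Let $c+y\in K$. For $m\le d$, put $a_m:=4^N\max_{i\le m}|\langle y,e_i\rangle|/s_i$, with $a_0:=0$. Since $-P_{V_m}(y)\in a_m\Omega$, (4) and convexity give
$$c+\frac{y-P_{V_m}(y)}{1+a_m}\in K .$$
By (5), $\mathrm d(y,V_m)\le(1+a_m)\Gamma\bar s_{m+1}$ when $m<N$. For $m<d$, this implies $1+a_{m+1}\le(1+4^N\Gamma)(1+a_m)$. Hence $1+a_d\le(1+4^N\Gamma)^d\le\Lambda$, so that $P_V(y)\in N\Lambda E$. If $d<N$, we also obtain $\mathrm d(y,V)\le\Lambda\chi s_d=\theta r$. □

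The next lemma extends the Yudin–Nemirovski theorem on membership oracles [13, Theorem 4.3.2] from one body to a chain. Its first step adapts their local search and, as in [20], estimates a subgradient of a function describing the boundary. The new ingredient is to descend one level of the chain at every move.

**Lemma 4.4** *For $d\ge1$, $U\ge2$, and $\epsilon\in(0,1)$, there is an integer $J_1=J_1(d,U,\epsilon)$, nondecreasing in $d$, with the following property. Let*
$$B\subset D_0\subset\dots\subset D_{J_1}\subset UB$$
*be compact convex subsets of $\mathbb R^d$. Suppose that a test at level $i<J_1$ answers "yes" or "no" at every point $x$, where "yes" implies $x\in D_{i+1}$ and "no" implies $x\notin D_i$. Then, for every $u\in B$, one can compute $v\in D_{J_1}$ with*
$$\langle u,v\rangle\ge\max_{y\in D_0}\langle u,y\rangle-\epsilon .$$
*The integer $J_1$ and the numbers of tests and operations are polynomial in $d$ and $\log(U/\epsilon)$.*

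*Proof* Set
$$\alpha:=4d^{3/2},\quad L:=3\alpha,\quad\mu:=\frac1{128dL},\quad h:=\frac{\mu^2}{dL},\quad\zeta:=\frac{h^2}{2\mu},\quad k:=\Big\lceil\frac L\zeta\Big\rceil .$$

*Step 1: approximate separation.* Suppose that $B\subset D_j$, $\|x\|\le L$, and $x\notin D_{j+k}$. We find a unit vector $a$ with
$$\langle a,y-x\rangle\le\frac1{8d}\qquad(y\in D_j\cap LB).\tag{7}$$
For $i\ge j$, let $\phi_i(w):=\inf\{t>0:w\in tD_i\}$. This function is convex and 1-Lipschitz. Hence
$$\Phi_i(w):=\phi_i(w)-\frac{\|w-x\|^2}{2\mu}\le L+\frac\mu2 .$$

We maintain a triple $(i,w,\beta)$ with $\Phi_i(w)\ge\beta$, starting from $(j+k,x,1)$. For each of the $2d$ coordinate neighbors $w'=w\pm he_l$, test the point
$$\frac{w'}{\beta+\zeta+\|w'-x\|^2/(2\mu)}$$
at level $i-1$. An answer "no" shows that $\Phi_{i-1}(w')\ge\beta+\zeta$, and we move to $(i-1,w',\beta+\zeta)$. The upper bound on $\Phi_i$ permits fewer than $k$ moves.

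Thus we reach a triple with $i>j$ at which all answers are "yes". There, $\Phi_i(w')\le\beta+\zeta\le\Phi_i(w)+\zeta$ for every neighbor. Let $s\in\partial\phi_i(w)$ and put $\tilde a:=(w-x)/\mu$. The subgradient inequality gives $|s_l-\tilde a_l|\le\zeta/h+h/(2\mu)=h/\mu$. Hence $\|s-\tilde a\|\le\mu/L$, and $\|s\|\le1$ yields $\|w-x\|\le2\mu$.

Since $\langle s,w\rangle\ge\phi_i(w)\ge1$, we have $\|s\|\ge1/(2L)$ and $\|\tilde a\|\ge1/(4L)$. For $y\in D_j\cap LB$, we have $\langle s,y-w\rangle\le\phi_i(y)-\phi_i(w)\le0$. Therefore $\langle\tilde a,y-x\rangle\le4\mu$, and $a:=\tilde a/\|\tilde a\|$ satisfies (7).

*Step 2: rounding.* Let $E\subset D_j$ be an ellipsoid. Let $W$ be either $\mathbb R^d$ or a closed half-space whose boundary contains the center of $E$. We find an ellipsoid $E'$ with
$$E'\subset D_{j+k+1}\cap W,\qquad D_j\cap W\cap(3\alpha\cdot E)\subset\alpha\cdot E'.\tag{8}$$
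After an affine change of variables, $E=B$. The set $S:=D_j\cap W\cap LB$ then contains a ball of radius $1/2$. We maintain an ellipsoid $F=z+AB\supset S$, starting from $LB$, and examine the $2d$ points $x=z\pm Ae_l/(4d)$.

Suppose that all of them lie in $W\cap LB$ and receive "yes" at level $j+k$. Their convex hull contains $E':=z+\alpha^{-1}AB$, and (8) holds.

Otherwise, we obtain a unit vector $a$ with $\langle a,y-x\rangle\le1/(8d)$ on $S$ for one of these points $x$. It comes from the constraint $W\cap LB$ or from Step 1. As $F$ contains a ball of radius $1/2$, we have $\|A^\top a\|\ge1/2$. Thus $\langle a,y-z\rangle\le\|A^\top a\|/(2d)$ on $S$, and Proposition 2.3(i) shrinks $F$. By comparison of volumes, this occurs at most $20d^2\ln(2L)$ times.

*Step 3: optimization.* Starting from $E_0:=B$, apply Step 2 with $W=\mathbb R^d$ for $n_1:=\lceil\log_2U\rceil$ rounds. By induction, $D_0\cap2^nB\subset\alpha\cdot E_n$. Indeed, if $y\in D_0\cap2^{n+1}B$, then $0$ and $y/2$ lie in $\alpha\cdot E_n$, so $y\in3\alpha\cdot E_n$ and (8) applies. Hence $D_0\subset\alpha\cdot E_{n_1}$.

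Next perform $n_2:=\lceil2\alpha\ln(2U/\epsilon)\rceil$ rounds with $W:=\{y:\langle u,y-z\rangle\ge0\}$, where $z$ is the center of the current inner ellipsoid. Let $y^\star$ maximize $\langle u,\cdot\rangle$ over $D_0$. The gap $\Delta:=\langle u,y^\star-z\rangle$ starts at no more than $2U$ and never increases.

While $\Delta\ge0$, we have $y^\star\in W$, so (8) keeps $y^\star$ in $\alpha\cdot E'$. If $z'$ is the new center, then $z'-(y^\star-z')/\alpha\in E'\subset W$. This says that the new gap satisfies $(1+1/\alpha)\Delta'\le\Delta$. The last center is therefore the required point, with $J_1:=(k+1)(n_1+n_2)$. □

We now return to the original variables.

**Lemma 4.5** *For every $\epsilon\in(0,1)$, there is a convex set $K\subset6\kappa B$ on which $\|v-Q(v)\|\le\epsilon$, and a procedure of polynomial cost that returns, for each $u\in B$, a point $v(u)\in K$ with*
$$\langle u,v(u)-y\rangle\ge-\epsilon\qquad(y\in X).$$

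*Proof* Choose, in this order,
$$\epsilon':=\frac{\epsilon}{14\kappa^2},\qquad J_1:=J_1(N,2N\Lambda,\epsilon'),\qquad\theta:=\frac{\epsilon'}{4\kappa J_1},$$
and then the largest $\omega$ and smallest $J$ allowed by (2). The numbers $J$ and $\log(1/\omega)$ are polynomially bounded. Apply Lemmas 4.1 and 4.3, and work in their variables.

For $0\le i\le J_1$, put $D_i':=P_V(K_{j+i}-c)$. By (3), $E\subset D_i'\subset N\Lambda E$. For $i<J_1$ and $v\in V$, answer "yes" exactly when
$$\|c+v\|\le2\quad\text{and}\quad\|P_B(\pi_{j+i}(c+v))-(c+v)\|\le2\kappa\theta r .$$
If $v\in D_i'$, then (3) gives a point of $K_{j+i}$ within $\theta r$ of $c+v$. By (P3) and $\omega\le\theta r$, the answer is "yes". Conversely, "yes" and (P2) imply
$$v\in D_{i+1}'+2\kappa\theta E\subset(1+2\kappa\theta)D_{i+1}'.$$

Put $D_i:=(1+2\kappa\theta)^iD_i'$. Dividing a query by $(1+2\kappa\theta)^i$ before testing it gives exactly the test required by Lemma 4.4. Since $(1+2\kappa\theta)^{J_1}\le1+\epsilon'$, we have $E\subset D_0$ and $D_{J_1}\subset2N\Lambda E$.

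Apply Lemma 4.4 in coordinates on $V$ that make $E$ the unit ball. The objective has norm at most one in these coordinates because $E\subset B$. We obtain $v\in D_{J_1}$ with $\langle u,v\rangle\ge\max_{D_0}\langle u,\cdot\rangle-\epsilon'$. If $V=\{0\}$, take $v=0$.

By (3), $\langle u,c+v-y\rangle\ge-2\epsilon'$ for $y\in K_0$. Since $D'_{J_1}\subset2B$, (3) also shows that $c+v$ lies in the convex set $K_J+3\epsilon'B$. By (P1), the residual on this set is at most $\omega+6\kappa\epsilon'\le7\kappa\epsilon'$. Let $K$ be its image in the original variables. This change of variables multiplies both errors by $2\kappa$, and $K\subset o+4\kappa B\subset6\kappa B$. □

*Example 4.1* (i) Equilibrium selection with unknown weights. Consider a game with simple, nonempty, compact convex strategy sets $Y_i$, where $Y:=\prod_iY_i\subset B$. Let each cost be convex in the player's own variable, and let the vector $\Psi$ of partial gradients be $L_\Psi$-Lipschitz. Suppose that $H\Psi$ is monotone for some unknown $H=\operatorname{diag}(w_iI)$ with $w_i\in[1,\kappa^2]$. This is Rosen's condition [5] without strictness, so there may be many equilibria.

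Let $Q(x)$ be the fixed point of the $1/2$-contraction $z\mapsto P_Y(x-\Psi(z)/(2L_\Psi))$, which is quickly computed to high accuracy. The normal cone of $Y$ is monotone block by block, so $Q$ is the resolvent of an operator that is monotone under $\langle\cdot,\cdot\rangle_H$. Hence (A0) and (A1) hold with $C=Y$, and $X$ is the set of Nash equilibria.

(ii) Optimal stopping. Let $P$ be a stochastic matrix with stationary distribution $\mu>0$, and let $Q(x):=\max\{s,r+Px\}$ componentwise. By Jensen's inequality, $Q$ is nonexpansive under the norm defined by $\operatorname{diag}(\mu)$, as in [6]. Whenever $X\ne\emptyset$, our results apply with only a bound on $\max_i\mu_i/\min_i\mu_i$.

## 5 Convergence analyses and comparisons

### 5.1 Convergence analyses of Algorithm 1

The following is our main theorem.

**Theorem 5.1** *Suppose that (A0), (A1), and (C2) hold, and let $\epsilon\in(0,1)$. There is a convex set $X_\epsilon\subset C$ on which $\|x-Q(x)\|\le\epsilon$ such that, for every $g\colon C\to B$, Algorithm 1 has polynomial cost and satisfies*
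$$\bar z\in X_\epsilon,\qquad\sum_t\lambda_t\langle g(z_t),z_t-y\rangle\le\epsilon\quad(y\in X).\tag{9}$$
*In particular, if (A2) holds and $g(z)\in\partial f(z)$ on $C$, then $\bar z$ is an $\epsilon$-solution of Problem 3.1.*

*Proof* The cost bound follows from Proposition 2.3(ii) and Lemma 4.5. Let $K$ be the set given by that lemma for accuracy $\epsilon/(2L)$, and put
$$X_\epsilon:=C\cap\big(K+(3/L)B\big).$$
The residual on $X_\epsilon$ is at most $\epsilon/(2L)+6\kappa/L\le\epsilon$.

Put $v_t:=v(u_t/L)$ and $\bar v:=\sum_t\lambda_tv_t\in K$. For $y\in X$ and $u\in LB$, the inequality of Proposition 2.3(ii) rearranges to
$$\sum_t\lambda_t\langle g(z_t),z_t-y\rangle+\sum_t\lambda_t\langle u_t,v_t-y\rangle+\langle u,\bar z-\bar v\rangle\le\frac\epsilon2 .$$
By Lemma 4.5, the second sum is at least $-\epsilon/2$. Maximizing over $u$ gives
$$\sum_t\lambda_t\langle g(z_t),z_t-y\rangle+L\|\bar z-\bar v\|\le\epsilon .$$
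The sum is at least $-2$, so $\|\bar z-\bar v\|\le3/L$. This proves (9). If $g(z)\in\partial f(z)$, then convexity shows that the sum is at least $f(\bar z)-f(y)$. □

Subgradients bounded by $M$ are handled by dividing $f$ by $M$, which adds $\log M$ to the cost parameters.

#### 5.1.1 Implementation of the contraction solver

We claim no novelty for the next lemma. Part (i) treats the norm as an unknown of the problem, in the spirit of [9, Sect. 4.1]. Part (ii) is the centerpoint method of [8], written for a general smooth norm.

**Lemma 5.1** *Suppose that (A0) and (A1) hold.*

(i) *If $\|\cdot\|_\diamond=\|\cdot\|_H$ for an unknown $H$ with $I\preceq H\preceq\kappa^2I$, then (C2) can be implemented with a number of operations and evaluations of $Q$ polynomial in $N$ and $\log(\kappa/\gamma)$. Evaluation errors up to $\gamma^4/(2000\kappa^8)$ are allowed.*

(ii) *If $\|\cdot\|_\diamond$ is known, then (C2) can be implemented with $O(N^2\log(N\kappa/\gamma))$ evaluations of $Q$.*

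*Proof* Put $T(z):=\gamma x+(1-\gamma)Q(z)$, $z^\star:=R_\gamma(x)$, and $\eta:=\gamma^2/\kappa$. Comparison with a point of $X$ gives $\|z^\star\|\le7\kappa^2$. Since $T$ is a $(1-\gamma)$-contraction, it suffices to find $z$ with $\|z-T(z)\|\le\eta$.

(i) Run the ellipsoid method on pairs consisting of a symmetric matrix and a vector, with the Frobenius norm. Start from the ball of radius $9N\kappa^4$. The target is $(H,Hz^\star)$.

Let $(\hat H,\hat w)$ be the current center. If $\hat H\not\succeq I/2$ or $\|\hat w\|>8\kappa^4$, cut with the violated condition; in the first case, Gaussian elimination provides the cut. The ball of radius $1/2$ around the target is retained.

Otherwise, put $z:=\hat H^{-1}\hat w$, so that $\|z\|\le16\kappa^4$. Compute $r$ within $\eta^2/(2000\kappa^6)$ of $z-T(z)$, and stop if $\|r\|\le\eta/2$. If we do not stop, consider the linear functional
$$\ell(H',w'):=\langle r,H'z-w'\rangle .$$
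It vanishes at the center and has norm at most $17\kappa^4\|r\|$. By (1) applied to $T$,
$$\ell(H,Hz^\star)\ge\tfrac12\|z-T(z)\|^2-23\kappa^6\cdot\frac{\eta^2}{2000\kappa^6}\ge\frac{\|r\|^2}{16}.$$
Thus the cut $\ell\ge0$ retains the ball of radius $\eta/(544\kappa^4)$ around the target. By Proposition 2.3(i), the method stops within $O(N^4\log(N\kappa/\gamma))$ steps.

(ii) Take a finite grid $S$ with $\log|S|=O(N\log(N\kappa/\gamma))$ that is certain to contain a point $y^\star$ with $\|y^\star-z^\star\|_\diamond\le\gamma\eta/5$. By (R3), $\varphi:=\frac12\|\cdot\|_\diamond^2$ is continuously differentiable. Define
$$\mathcal D(z):=\bigcap_{S'\subset S,\ |S'|>\frac N{N+1}|S|}\operatorname{conv}\{\nabla\varphi(z-y):y\in S'\}.$$
This set is nonempty by Helly's theorem. The mapping $\mathcal D$ is locally bounded, convex-valued, and has a closed graph. On a sufficiently large sphere, $\langle s,z\rangle>0$ for all $s\in\mathcal D(z)$. Kakutani's theorem therefore gives $z$ with $0\in\mathcal D(z)$. Evaluate $T$ there.

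If $\|z-T(z)\|>\eta$, then $\|z-z^\star\|_\diamond>\eta/2$, and hence $\|T(z)-y^\star\|_\diamond<\|z-y^\star\|_\diamond$. Replace $S$ by
$$\{y\in S:\langle\nabla\varphi(z-y),T(z)-z\rangle<0\}.$$
This set still contains $y^\star$. Because $0\in\mathcal D(z)$, it has at most $N|S|/(N+1)$ elements. The bound follows. □

Theorem 5.1 and Lemma 5.1 give the following result, in which (C2) is no longer assumed.

**Corollary 5.1** *Suppose that (A0)–(A2) hold and that subgradients of $f$ of norm at most one are available on $C$.*

(i) *If $Q$ is nonexpansive under the $H$-norm for an unknown $H$ with $I\preceq H\preceq\kappa^2I$, then a deterministic algorithm finds an $\epsilon$-solution with a number of operations and oracle calls polynomial in $N$, $\log\kappa$, and $\log(1/\epsilon)$.*

(ii) *For fixed $p$ and every known $(p,\kappa)$-regular norm, the number of evaluations of $Q$ and of subgradients can be bounded by such a polynomial.*

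#### 5.1.2 Stochastic approximation with arbitrary matrices

Fix $\epsilon$, and let $x_1$ be the output of Algorithm 1 for $g=0$. At iteration $n$, put $\mathsf G_n:=\mathsf G(x_n,\xi_n)$ and choose any $\mathsf H_n\succ O$. Let $x_{n+1}$ be the output of Algorithm 1 for
$$g(z):=\frac{\mathsf G_n+\mathsf H_n(z-x_n)}{\|\mathsf G_n\|+2\|\mathsf H_n\|}.\tag{10}$$

**Theorem 5.2** *Suppose that (A0)–(A2), (C1), and (C2) hold. Every convex combination $x$ of the iterates of (10) lies in $C$ and satisfies $\|x-Q(x)\|\le\epsilon$. For all $n$ and all $y\in X$,*
$$\langle\mathsf G_n,x_n-y\rangle\le\tfrac12\|x_n-y\|_{\mathsf H_n}^2-\tfrac12\|x_{n+1}-y\|_{\mathsf H_n}^2+\tfrac12\|\mathsf G_n\|_{\mathsf H_n^{-1}}^2+\epsilon_n,\tag{11}$$
*where $\epsilon_n:=\epsilon(\|\mathsf G_n\|+2\|\mathsf H_n\|)$. In particular, if $\mathsf H_n=(M\sqrt T/2)I$ and $\epsilon\le1/(2T)$, then $\tilde x_T:=(1/T)\sum_{n=1}^Tx_n$ satisfies*
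$$\mathbb E[f(\tilde x_T)-f^\star]\le\frac{3M}{\sqrt T}.$$

*Proof* All iterates lie in the same convex set $X_\epsilon$, which proves the first assertion. The function $z\mapsto\langle\mathsf G_n+\mathsf H_n(z-x_n),z-y\rangle$ is convex, so (9) gives
$$\langle\mathsf G_n+\mathsf H_n(x_{n+1}-x_n),x_{n+1}-y\rangle\le\epsilon_n .$$
Inequality (11) now follows from
$$2\langle x_{n+1}-x_n,x_{n+1}-y\rangle_{\mathsf H_n}=\|x_{n+1}-x_n\|_{\mathsf H_n}^2+\|x_{n+1}-y\|_{\mathsf H_n}^2-\|x_n-y\|_{\mathsf H_n}^2$$
and $2\langle\mathsf G_n,x_n-x_{n+1}\rangle\le\|\mathsf G_n\|_{\mathsf H_n^{-1}}^2+\|x_{n+1}-x_n\|_{\mathsf H_n}^2$.

For the last assertion, let $y$ be a minimizer, average (11) over $n$, and take expectations. By (C1) and convexity, the expected gap is at most $2M/\sqrt T+\epsilon M(1+\sqrt T)\le3M/\sqrt T$. □

### 5.2 Comparisons with existing algorithms

Apart from $\epsilon_n$, inequality (11) is the one obtained from an exact $\mathsf H_n$-projection onto $X$. It is the starting point of the analysis of AdaGrad [21], and making $\epsilon_n$ small has only polylogarithmic cost. Adaptive diagonal matrices can thus be combined with one fixed mapping whose metric is unrelated to them. The sample rate $M/\sqrt T$ is optimal even for $Q=\mathrm{Id}$ [22].

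With step-size $1/\sqrt n$, Iiduka [4, Corollary 5.1] obtains objective error $O(n^{-1/2})$ and mean squared residual $O(n^{-1/2})$. That result requires a nonexpansive mapping for each $\mathsf H_n$. Theorem 5.2 removes this requirement and allows exponentially small residuals. Its iterations are far more expensive: each needs polynomially many solver calls, whereas an iteration in [4] needs one evaluation of a mapping.

The algorithms in [7–9] find an arbitrary fixed point. Theorem 5.1 turns any algorithm that implements (C2) for a class of regular norms into one that optimizes over fixed point sets, with polynomial overhead.

### 5.3 Lower bounds

**Theorem 5.3** *Let $C=B$ and $\epsilon=1/50$. Each of the following holds for a known linear objective of norm one.*

(i) *Suppose that $Q$ is Lipschitz continuous with an absolute constant and quasinonexpansive under the $H$-norm, where $H$ is unknown and diagonal with $I\preceq H\preceq3I$. Every randomized algorithm that finds an $\epsilon$-solution with probability at least $1/2$ needs $e^{\Omega(N)}$ evaluations of $Q$ in the worst case.*

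(ii) *The same bound holds if $Q$ is nonexpansive under an unknown norm that satisfies only (R1) and (R2), with $p=2$ and $\kappa=5$. It holds even if a solver call counts as one evaluation.*

(iii) *If $Q$ is linear and nonexpansive under the $H$-norm, with $H$ as in (i), then every deterministic algorithm needs more than $N/2-2$ evaluations.*

*Proof* For (i) and (ii), put $n:=N-1$ and write points as $(x,t)\in\mathbb R^n\times\mathbb R$. Let $\sigma$ be uniform on $\{\pm1\}^n$ and put $y:=\sigma/\sqrt n$. Hoeffding's inequality gives
$$\Pr\big(\langle y,w\rangle>s\|w\|\big)\le e^{-ns^2/2}\qquad(w\in\mathbb R^n,\ s>0).\tag{12}$$
We condition on the algorithm's random seed, allow $T$ queries, and count its output as one further query.

(i) By scaling, we may take $C=2B$ and $\epsilon=1/25$. Let $c:=(1,\dots,1)/\sqrt n$ and $f(x,t):=-\langle c,x\rangle$. Let $H$ have diagonal entries $1-\sigma_i/2$ $(i\le n)$ and $1$, so that $I\preceq2H\preceq3I$. Let $t^\star$ be independent and uniform on $[0,1]$, and put $\nu:=2^{-T-4}$. Define
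$$\ell(x):=\langle c-y/2,x-y\rangle=\langle c,x\rangle+\tfrac12-\langle y,c+x/2\rangle,$$
$$\psi(x):=\big[\min\{\langle c,x\rangle+\tfrac14,\ 3-\|x\|,\ \ell(x)\}\big]_+,$$
$$r_1:=(\psi(x)c,\ 0),\qquad r_2:=\big([\nu-|t-t^\star|]_+P_B(x-y),\ P_{[-\nu,\nu]}(t-t^\star)\big).$$
The mapping $Q:=\mathrm{Id}-(r_1+r_2)/2$ has an absolute Lipschitz constant.

For $\Delta:=(x-y,t-t^\star)$, we have
$$\langle r_1,\Delta\rangle_H=\psi\ell\ge\psi^2\ge\tfrac23\|r_1\|_H^2,\qquad\langle r_2,\Delta\rangle_H\ge\|r_2\|_H^2 .$$
Thus $r_1+r_2=0$ forces $r_2=0$, and hence $\Delta=0$. It follows that $\mathrm{Fix}(Q)=\{(y,t^\star)\}$ and that (1) holds.

Consider an ideal oracle in which $\ell$ is omitted from the minimum and $r_2$ is replaced by $(0,\pm\nu)$, according to whether $t\ge t^\star$. Its answers do not depend on $\sigma$. Over all sequences of signs, fewer than $2^{T+1}$ points can be queried. So the probability that some query has $|t-t^\star|<\nu$ is at most $1/4$.

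Apart from this event, the two oracles can differ at a query only if $\|x\|\le3$ and $\langle y,c+x/2\rangle>1/4$. By (12), this has probability at most $e^{-n/200}$ for each query of the ideal run. The event $\langle c,y\rangle<-1/10$ obeys the same bound.

Outside these events, the real and ideal runs agree. An output in $2B$ with objective value at most $f^\star+1/25$ then has $\psi\ge0.11$, so its residual exceeds $1/25$. The success probability is therefore at most $1/4+(T+2)e^{-n/200}$.

(ii) Put $u:=(\sqrt{24}\,y,1)/5$, $z_\perp:=z-\langle u,z\rangle u$, and $f(x,t):=-t$. Define
$$\|z\|_\diamond^2:=\|z\|^2+\big(|\langle u,z\rangle|+\|z_\perp\|\big)^2,\qquad Q(z):=\big[\langle u,z\rangle-\tfrac12\|z_\perp\|\big]_+u .$$
We have $\|z\|\le\|z\|_\diamond\le\sqrt3\|z\|$, and the parallelogram law for the first term gives (R2). The inequality $2(a+a'/2)^2\le a^2+a'^2+(a+a')^2$ shows that $Q$ is nonexpansive. Its fixed point set is the ray spanned by $u$, so $f^\star=-1/5$.

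If $Q(z)\ne0$ at $z=(x,t)$, then $\langle u,z\rangle>\|z\|/\sqrt5$, which implies $\langle y,x\rangle>\|x\|/5$. If $Q(z)=0$, then $R_\gamma(z)=\gamma z$. By (12), with probability at least $1-(T+1)e^{-n/50}$, all answers coincide with those for the zero mapping. The residual of the output then equals its norm, so the output is not an $\epsilon$-solution.

(iii) Put $c:=(1,\dots,1)/\sqrt N$ and $f:=\langle c,\cdot\rangle$. For $h\in[-1/2,1/2]^N$, let $H:=I+\operatorname{diag}(h)$ and $Q_h(x):=x-\langle c,x\rangle_Hc$. Since $\|c\|_H^2\le2$, this mapping is nonexpansive under the $H$-norm, and $I\preceq 2H\preceq3I$.

Run the algorithm on $Q_0$ with $T\le N/2-2$ queries. Let $h$ be a vertex of the section of the cube orthogonal to $c$, to the queries, and to the output $\hat x$. At least $N/2$ of its entries are $\pm1/2$.

The run on $Q_h$ is identical, and $\|\hat x-Q_h(\hat x)\|=|f(\hat x)|$. The fixed point set is $(c+v)^\perp$, where $v:=h/\sqrt N$ satisfies $v\perp c$ and $\|v\|^2\ge1/8$. Hence $f^\star=-\|v\|/\sqrt{1+\|v\|^2}\le-1/3$, and $\hat x$ is not an $\epsilon$-solution. □

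In the setting of part (i), an approximate fixed point can still be found in polynomial time, because the cuts in Lemma 5.1(i) use only (1). The exponential cost arises entirely from having to optimize.

## 6 Conclusion

For nonexpansive mappings under regular norms, convex optimization over the fixed point set reduces in deterministic polynomial time to finding fixed points of contractions, without any access to the norm. This gives a polynomial-time algorithm for unknown inner products, and a stochastic approximation method whose matrices can be chosen independently of the constraint mapping. For quasinonexpansive mappings with an unknown diagonal metric, exponentially many evaluations are necessary.

The results have two limits. The polynomials have high degree and are stated in the arithmetic model, so the algorithm establishes tractability and is not proposed for practical use. For a general unknown regular norm, the result is a reduction, and its total cost depends on the contraction solver.
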